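# Single-input feedback linearization at a controllable equilibrium: one derivative is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback linearization learned from noisy data, or with an incomplete dictionary, is exact for a model that is only close to the plant. We ask how close this model must be before it says anything about the linearizability of the plant. For a system with $n$ states, the classical Lie bracket test suggests that $n-2$ derivatives of the dynamics must be matched. We show that one is enough for smooth single-input systems with $n\ge3$ near an equilibrium with controllable linear approximation. If a model that is linearizable throughout a fixed neighborhood is $\varepsilon$-close to the plant in $C^1$, with $\varepsilon$ small, then the bracket distributions of the two systems are $O(\varepsilon^{1/(n-2)})$-close near the equilibrium. No bound on the change of coordinates is needed. In particular, $C^1$ limits of such models are feedback linearizable at the equilibrium. This last statement extends to uniform limits for $n=3$ and fails for uniform limits for every $n\ge5$. The case of uniform limits with $n=4$ is left open.

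## I. Introduction

Feedback linearization is an attractive target for data-driven control because its defining equation is linear in the unknown transformation. De Persis, Gadginmath, Pasqualetti and Tesi [1] use this fact to compute the transformation from the null space of a data matrix. They prove that the solution is valid beyond the samples when the plant is linearizable, the dictionary is complete, and the data are exact and sufficiently rich. Without these hypotheses, a nonsingular solution still linearizes *some* system exactly, and that system fits the data. This paper studies what such a fit implies about the plant.

*Related work.* Exact linearizability is characterized by the involutivity of distributions spanned by iterated Lie brackets [2], [3]. Methods for learning the transformation include [1], [4], [5]. The analysis in [5] points out that differentiation amplifies the learning errors, and its guarantees assume that the learned coordinates are well conditioned. Approximate linearization [6]–[8] starts from the plant and builds an approximate transformation. The recent estimates in [8], for example, assume that an involutivity defect is small in $C^{n-1}$.

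Our question goes in the opposite direction, and the closest result we know is that of Baratchart and Pomet [9]: topological linearizability implies smooth linearizability at generic points. There, a linearizing homeomorphism is given. Here, only the systems converge, while their linearizing transformations may degenerate arbitrarily. The bracket formulas handle convergence in $C^{n-2}$, and we are not aware of a published result under weaker convergence.

Our main tool is disconjugacy [10], [11]. Its persistence under deformations with suitable end conditions is a known phenomenon, found by Little [12] for closed spherical curves. The triangular coordinates in which we express it are studied by Goulart and Saldanha [13].

*Contribution.* We consider smooth single-input plants with $n\ge3$ states near an equilibrium with controllable linear approximation, and models that are linearizable throughout a fixed neighborhood of it. A small $C^1$ error controls all the bracket distributions, at a Hölder rate, with constants independent of the transformation (Theorem 1). This gives a guarantee for dense noisy data and arbitrary dictionaries, under a $C^2$ bound on the fitted vector fields (Theorem 2). We then ask whether the remaining derivative is needed to infer linearizability. It is not for $n=3$ (Proposition 1), and it is for every $n\ge5$ (Proposition 2).

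*Notation and definitions.* The canonical basis vectors are $e_i$. The pair $(A_c,B_c)$ is a chain of $n$ integrators, and $\mathrm{ad}_fg=[f,g]=\frac{\partial g}{\partial x}f-\frac{\partial f}{\partial x}g$. The set $\mathcal D\subset\mathbb R^n$ is a fixed closed cube centered at the origin, and $\|\cdot\|_k$ is the $C^k$ norm on $\mathcal D$. The distance between two subspaces is the norm of the difference of their orthogonal projectors.

The *flag* of a nonsingular matrix is the chain of subspaces spanned by its first $j$ columns, $j=1,\dots,n$. We write $\mathcal O$ for the open set of flags of matrices with nonzero leading principal minors. Each flag in $\mathcal O$ is the flag of a unique unit lower triangular matrix $L$, and this correspondence is a homeomorphism.

## II. Problem setting

### A. Linearizing triples and their models

Consider the smooth plant
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R,\quad n\ge3.\tag{1}$$
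A triple of smooth functions $\tau:\mathcal D\to\mathbb R^n$ and $\delta,\gamma:\mathcal D\to\mathbb R$ is *regular* if $\det\frac{\partial\tau}{\partial x}$ and $\gamma$ vanish nowhere on $\mathcal D$. We do not require $\tau$ to be injective. The *model* of a regular triple is the unique pair $(\hat f,\hat g)$ such that
$$\frac{\partial\tau}{\partial x}(\hat f+\hat gu)=A_c\tau+B_c(\delta+\gamma u)\quad\text{for all }u,\tag{2}$$
and its errors are
$$\varepsilon_k=\|\hat f-f\|_k+\|\hat g-g\|_k,\qquad k=0,1.$$

In [1], $\tau=TZ$, $\delta=NY$ and $\gamma=MW$ for dictionaries $Z,Y,W$, and the coefficients are collected in $v=\mathrm{vec}(T,N,M)$. The data matrix $\mathcal F(\mathbb D)$ stacks one block $F(x_i,u_i,\dot x_i)$ per sample. If the triple is regular, these blocks satisfy
$$F(x,u,\dot x)v=\frac{\partial\tau}{\partial x}\big(\hat f(x)+\hat g(x)u-\dot x\big).\tag{3}$$
Thus $v\in\ker\mathcal F(\mathbb D)$ exactly when the model interpolates the data.

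### B. Objective of the paper and assumptions

Throughout the paper we assume the following.

**Assumption 1.** $f(0)=0$, and the pair $A=\frac{\partial f}{\partial x}(0)$, $B=g(0)$ is controllable.

For $1\le j\le n-1$, let
$$\Delta_j=\mathrm{span}\{g,\mathrm{ad}_fg,\dots,\mathrm{ad}_f^{j-1}g\},\qquad \hat\Delta_j=\bigcap_{i\le n-j}\ker d\tau_i .$$
Both have dimension $j$ near the origin, and $\hat\Delta_j$ is the $j$th bracket distribution of the model. Under Assumption 1, the plant is feedback linearizable at the origin if and only if $\Delta_{n-1}$ is involutive near the origin. In that case all the $\Delta_j$ are involutive, and $\Delta_{n-1}$ is the kernel of the differential of any linearizing output [3, Section 4.2].

We want to know whether a small error forces $\hat\Delta_j$ to be close to $\Delta_j$, and whether arbitrarily small errors force the plant to be linearizable. One cannot expect to recover $\tau$ itself, since a reparametrization of $\tau_1$ produces another triple with the same model.

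## III. Main results

A smooth curve $c(t)\in\mathbb R^n$ is *nondegenerate* if $[c,c',\dots,c^{(n-1)}]$ is always nonsingular. The flag of this matrix is then the *flag of $c$ at $t$*. The curve is *disconjugate* on an interval if, for every nonzero row vector $p$, the function $pc$ has at most $n-1$ zeros there, counted with multiplicity.

We use Pólya's criterion [10], [11, Chapter 3]: if the Wronskian of the first $j$ components of $c$ has no zeros for each $j\le n$, then $c$ is disconjugate. In other words, *a nondegenerate curve whose flags all lie in $\mathcal O$ is disconjugate*.

### A. Model-based result

The first lemma is a version of the persistence property mentioned in the Introduction.

**Lemma 1.** Let $c_\lambda:[-\vartheta,\vartheta]\to\mathbb R^n$ be nondegenerate curves whose flags depend continuously on $(\lambda,t)$, with $\lambda$ in a ball. Suppose that the flags at $t=\pm\vartheta$ lie in $\mathcal O$ for every $\lambda$, and that all the flags lie in $\mathcal O$ for one $\lambda$. Then every $c_\lambda$ is disconjugate.

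*Proof.* The set of $\lambda$ for which all the flags lie in $\mathcal O$ is open and nonempty. For such a $\lambda$, factor $[c,\dots,c^{(n-1)}]=LU$ with $U$ upper triangular. Let $L_j$ be the columns of $L$, and let $\ell_j=L_{j+1,j}$.

For $j<n$, the vector $L_j'$ belongs to $\mathrm{span}\{L_1,\dots,L_{j+1}\}$, and its first $j$ entries vanish. Hence $L_j'=\ell_j'L_{j+1}$. Differentiating $c^{(j-1)}=\sum_{i\le j}U_{ij}L_i$ gives $\ell_j'=U_{j+1,j+1}/U_{jj}\neq0$. Each $\ell_j$ is therefore monotone, and Gronwall's inequality yields
$$\|L(t)\|\le\|L(-\vartheta)\|\exp\sum_{j<n}|\ell_j(\vartheta)-\ell_j(-\vartheta)| .$$
The right-hand side is defined and continuous for all $\lambda$. Since closed bounded sets of matrices $L$ are compact in $\mathcal O$, our set of parameters is also closed. It is thus the whole ball, and Pólya's criterion applies. ∎

For disconjugate curves, uniform closeness controls the entire flag. Let
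$$c_*(t)=\big(1,t,\dots,t^{n-1}/(n-1)!\big)^\top .$$

**Lemma 2.** There is $d_n>0$ with the following property. If $c$ is disconjugate on $[-1,1]$ and $\sup|c-c_*|\le d_n$, then the flag of $c$ at $0$ lies in $\mathcal O$ and its matrix satisfies $|L_{ij}|\le1$.

*Proof.* It suffices to show that if disconjugate curves $c_k$ converge uniformly to $c_*$, then their flags at $0$ converge to that of $c_*$. Let $\mathcal N_j^k$ be the $(n-j)$-dimensional space of rows $p$ such that $pc_k$ vanishes to order at least $j$ at $0$. Take any subsequence along which $\mathcal N_j^k\to\mathcal N_j$ for all $j$, and identify $p$ with the polynomial $pc_*$. We must show that $\mathcal N_j$ consists of the multiples of $t^j$ of degree less than $n$.

This holds for $j=0$. Assume it for some $j\le n-2$, and let $q$ be a monic polynomial of degree $n-2-j$ with distinct roots in $(0,1)$. By counting dimensions, there is a unit row $p_k\in\mathcal N^k_{j+1}$ such that $p_kc_k$ vanishes at these roots. This accounts for all the $n-1$ zeros allowed, so $t^{j+1}q\cdot p_kc_k$ does not change sign on $[-1,1]$.

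A limit point $p$ of $(p_k)$ lies in $\mathcal N_{j+1}\subset\mathcal N_j$. Hence $pc_*=t^jql$, with $l$ affine and nonzero. Since $t^{2j+1}q^2l$ does not change sign, $l(0)=0$, and so $t^{j+1}q\in\mathcal N_{j+1}$. The admissible $q$ span all polynomials of degree at most $n-2-j$, which completes the induction. ∎

**Theorem 1 (One derivative is enough).** Let Assumption 1 hold for the single-input plant (1).

(i) There are a ball $\mathcal D_0$ centered at the origin and constants $\bar\varepsilon,C>0$, depending only on $f,g,\mathcal D$, such that every regular triple with $\varepsilon_1\le\bar\varepsilon$ satisfies
$$\mathrm{dist}\big(\hat\Delta_j(x),\Delta_j(x)\big)\le C\,\varepsilon_1^{1/(n-2)},\qquad x\in\mathcal D_0,\quad 1\le j\le n-1.\tag{4}$$

(ii) If there are regular triples with arbitrarily small $\varepsilon_1$, then the plant is feedback linearizable at the origin.

*Proof.* Write $\varepsilon=\varepsilon_1$, which we may take positive. All constants below are independent of the triple. Choose linear coordinates in which $[B,-AB,\dots,(-A)^{n-1}B]=I$. Fix $\vartheta>0$ such that the flags of $e^{-tA}B$ lie in $\mathcal O$ for $|t|\le\vartheta$.

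*Step 1: an equilibrium of the model.* Restrict the map $(x,u)\mapsto\hat f(x)+\hat g(x)u$ to an $n$-dimensional subspace on which $[A\ B]$ is invertible. For small $\varepsilon$, the contraction principle gives a zero $(\hat x,\hat u)=O(\varepsilon)$. Replacing $\delta$ by $\delta+\gamma\hat u$ leaves the $\hat\Delta_j$ unchanged and keeps the $C^1$ error $O(\varepsilon)$. We may thus assume $\hat f(\hat x)=0$.

*Step 2: a loop through every nearby state.* By controllability, there are smooth row-valued functions $\psi_\pm$, supported in $\pm(\vartheta/2,\vartheta)$, such that both matrices $\int e^{-tA}B\psi_\pm\,dt$ are nonsingular. Start from $x$ at time $0$, apply $u=\psi_+\pi_++\psi_-\pi_-$, and record the states at times $\pm\vartheta$.

For the plant, this endpoint map has a nonsingular derivative with respect to $\pi=(\pi_+,\pi_-)\in\mathbb R^{2n}$ at $(x,\pi)=0$. By Gronwall's inequality, the endpoint map of the model is $O(\varepsilon)$-close to it in $C^1$ on a fixed neighborhood. The contraction principle now gives a fixed ball $\mathcal D_0$ and a continuous function $\pi(x)=O(|x|+\varepsilon)$ on it, with $\pi(\hat x)=0$, whose model trajectories $\xi_x$ satisfy
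$$\xi_x(-\vartheta)=\hat x,\qquad\xi_x(0)=x,\qquad\xi_x(\vartheta)=\hat x .$$

*Step 3: disconjugacy.* Let $X_x(t)$ solve the variational equation along $\xi_x$, with the input held fixed and $X_x(0)=I$. Set
$$c_x(t)=X_x(t)^{-1}\hat g(\xi_x(t)),\qquad\omega_i(t)=d\tau_i(\xi_x(t))X_x(t).$$
By (2), $\omega_i'=\omega_{i+1}$ and $\omega_ic_x=0$ for $i<n$, while $\omega_nc_x=\gamma$. Repeated differentiation gives $\omega_ic_x^{(j)}=0$ for $i+j<n$ and $\omega_ic_x^{(j)}=(-1)^j\gamma$ for $i+j=n$. Hence $c_x$ is nondegenerate, and its flag at $t$ consists of the spaces
$$X_x(t)^{-1}\hat\Delta_j(\xi_x(t)).\tag{5}$$

At the equilibrium, $c_{\hat x}(t)=e^{-t\hat A}\hat B$ with $(\hat A,\hat B)=(A,B)+O(\varepsilon)$. All the flags of this curve lie in $\mathcal O$ for small $\varepsilon$, and $\hat\Delta_j(\hat x)$ is $O(\varepsilon)$-close to $\Delta_j(0)$.

Every loop begins and ends at $\hat x$, and $X_x(\pm\vartheta)=e^{\pm\vartheta A}+O(|x|+\varepsilon)$. By (5), the two end flags of $c_x$ are close to those of $e^{-tA}B$. They lie in $\mathcal O$ once $\mathcal D_0$ and $\bar\varepsilon$ are small. By Lemma 1, every $c_x$ with $x\in\mathcal D_0$ is disconjugate.

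*Step 4: rescaling.* The input vanishes for $|t|\le\vartheta/2$, and there $c_x'=X_x^{-1}[\hat f,\hat g]$. On this interval, $c_x$ is therefore $O(\varepsilon)$-close in $C^1$ to the corresponding curve of the plant, whose $j$th derivative at $0$ is $\mathrm{ad}_f^jg(x)$. Taylor's formula for the latter curve gives
$$c_x(t)=Gc_*(t)+O(\varepsilon|t|+|t|^n),\qquad G=[\hat g,\mathrm{ad}_fg,\dots,\mathrm{ad}_f^{n-1}g](x),$$
where $G$ is uniformly invertible if $\mathcal D_0$ and $\bar\varepsilon$ are small. For small $\rho>0$ and $\Sigma=\mathrm{diag}(1,\rho,\dots,\rho^{n-1})$,
$$\Sigma^{-1}G^{-1}c_x(\rho t)=c_*(t)+O(\varepsilon\rho^{2-n}+\rho),\qquad|t|\le1 .$$

Take $\rho=(K\varepsilon)^{1/(n-2)}$, with $K$ large and then $\bar\varepsilon$ small. Lemma 2 applies to the left-hand side and gives a matrix $L$ with $|L_{ij}|\le1$. By (5), the spaces $\hat\Delta_j(x)$ form the flag of
$$G\Sigma L\Sigma^{-1}=G(I+O(\rho)).$$
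The flag of $G$ is $O(\varepsilon)$-close to $(\Delta_j(x))_j$. This proves (i).

For (ii), note that near the origin $\Delta_{n-1}$ has a unique frame of the form $e_i+a_i(x)e_n$, $i<n$. By (4), the corresponding frames of $\hat\Delta_{n-1}$ converge uniformly to it as $\varepsilon_1\to0$. The fields of each such frame commute, since their brackets lie in $\hat\Delta_{n-1}\cap\mathrm{span}\{e_n\}=\{0\}$. The limit fields are Lipschitz, so the flows converge uniformly and the limit flows commute. Hence $\Delta_{n-1}$ is involutive. ∎

**Example 1 (An obstruction in the last distribution).** Let
$$\dot x_1=x_2+x_3^2,\qquad\dot x_i=x_{i+1}\quad(1<i<n),\qquad\dot x_n=u .$$
The distributions $\Delta_1,\dots,\Delta_{n-2}$ are constant. Only $\Delta_{n-1}=\mathrm{span}\{e_2+2x_3e_1,e_3,\dots,e_n\}$ fails to be involutive. For $n\ge4$, a perturbation that is small in $C^1$ can change $\mathrm{ad}_f^{n-2}g$ by an arbitrarily large amount. By Theorem 1, no sufficiently small one makes the system linearizable throughout $\mathcal D$.

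**Remark 1 (Role of the equilibrium).** Nondegeneracy alone is not enough in Lemma 2. For $n\ge4$, add $\lambda^{5/2-n}(\cos\lambda t,\sin\lambda t)$ to the last two components of $c_*$. For large $\lambda$ these curves are nondegenerate, and they converge to $c_*$ in $C^{n-3}$, but their flags do not converge to those of $c_*$. The loops in Step 2 exclude such spiraling. They begin and end at an equilibrium, where first derivatives determine the whole flag.

### B. Data-based result with arbitrary dictionaries

We now consider a noisy dataset $\mathbb D=\{(x_i,u_i,\dot x_i)\}$.

**Assumption 2.** The pairs $(x_i,u_i)$ lie in $\mathcal D\times[-1,1]$, and every point of this set is within distance $\eta$ of one of them. Moreover, $|\dot x_i-f(x_i)-g(x_i)u_i|\le\eta$.

Given smooth dictionaries and $\Lambda>0$, call $v$ *admissible* if its triple is regular and
$$\|\hat f\|_2+\|\hat g\|_2\le\Lambda,\qquad\Big|\frac{\partial\tau}{\partial x}(x_i)^{-1}F(x_i,u_i,\dot x_i)v\Big|\le\eta\quad\text{for all }i .$$
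These conditions involve only the data and the candidate solution. The second holds for every $v\in\ker\mathcal F(\mathbb D)$ with a regular triple.

**Theorem 2 (Generalization from noisy samples).** Let Assumption 1 hold and fix $\Lambda$. There are $\bar\eta,C>0$, depending only on $f,g,\mathcal D,\Lambda$, such that the following hold for all dictionaries whenever Assumption 2 is satisfied with $\eta\le\bar\eta$.

(i) If an admissible $v$ exists, the plant is feedback linearizable at the origin.

(ii) Every admissible $v$ satisfies $\mathrm{dist}(\hat\Delta_j,\Delta_j)\le C\eta^{1/(2n-4)}$ on $\mathcal D_0$, for all $j$.

*Proof.* By (3), the function $(\hat f-f)+(\hat g-g)u$ has norm at most $2\eta$ at the samples. Its Lipschitz constant is bounded in terms of $\Lambda$ and the plant, so $\varepsilon_0=O(\eta)$. The interpolation inequality $\|\varphi\|_1\le C\|\varphi\|_0^{1/2}\|\varphi\|_2^{1/2}$ on a cube gives $\varepsilon_1=O(\sqrt\eta)$. Claim (ii) follows from (4).

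If the plant is not linearizable, Theorem 1(ii) gives a positive lower bound on $\varepsilon_1$ over all regular triples. Choosing $\bar\eta$ small enough then excludes every admissible $v$, which proves (i). ∎

**Remark 2 (Scope of the guarantee).** For $j=n-1$, claim (ii) bounds the angle between the level sets of the learned output and those of a true linearizing output. The threshold $\bar\eta$ depends on the plant, so Theorem 2 is a consistency result and does not by itself give a test with a known threshold. The constants are unaffected by enlarging the dictionary or by poor conditioning of $\tau$.

## IV. Discussion

Samples of $\dot x$ measure the vector fields directly, whereas control of their derivatives came from the bound $\Lambda$. We now ask whether $\varepsilon_1$ can be replaced by $\varepsilon_0$ in Theorem 1(ii). The answer depends on the dimension.

### A. Three states

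**Proposition 1.** Let $n=3$ and let Assumption 1 hold. If there are regular triples with arbitrarily small $\varepsilon_0$, then the plant is feedback linearizable at the origin.

*Proof.* See Section VI-A. ∎

### B. Five or more states

**Proposition 2.** Let $n\ge5$ and $\mathcal D=[-1/3,1/3]^n$. The plant
$$\dot x_3=x_4+x_2x_5^3,\qquad\dot x_i=x_{i+1}\quad(i\ne3,\ i<n),\qquad\dot x_n=u\tag{6}$$
satisfies Assumption 1 and is not feedback linearizable at the origin. Nevertheless, it admits regular polynomial triples with arbitrarily small $\varepsilon_0$. If $n\ge6$, the maps $\tau$ can also be chosen injective on $\mathcal D$.

*Proof.* See Section VI-B. ∎

Consequently, for any noise level and a large enough polynomial dictionary, a single $v$ with a regular triple is an exact null vector for every dataset of (6) in $\mathcal D\times[-1,1]$, once the $\dot x_i$ are perturbed within that noise level. More samples do not help. In particular, Theorem 2(i) is false without the bound $\Lambda$.

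The construction uses $x_1$ as a clock. During very short intervals, a change of coordinates redirects the action of $x_5$, which lets the model produce the term $x_2x_5^3$ on average. This change of coordinates is switched off across a thin layer. The resulting error is small in $C^0$, and by Theorem 1 it cannot be small in $C^1$.

## V. Concluding remarks

For a single-input plant at an equilibrium with controllable linear approximation, feedback linearizability passes from models on a fixed neighborhood to their $C^1$ limits. The least integer $k$ for which it always passes to $C^k$ limits is $0$ when $n=3$ and $1$ when $n\ge5$.

For $n=4$ this integer is $0$ or $1$, and we have not determined which. For $n=5$, the counterexample uses local diffeomorphisms that need not be injective. We also do not claim that the exponent in (4) is optimal. The $C^1$ question for several inputs would need a different argument, since ours counts the zeros of scalar functions.

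## VI. Appendix

The next lemma is the building block for Proposition 2. Here $r\in\mathbb R^3$, $Sr=(r_2,r_3,0)$, and $T$ denotes a time scale. Letter subscripts such as $t,s,\theta,w$ denote partial derivatives. The second half of the construction nearly undoes the first by symmetry, an idea familiar from Wilson's plug [14].

**Lemma 3.** There is $C_0\ge1$ with the following property. Let $R\ge2$, $0<\kappa\le1/(4R)$ and $\Omega=[-R,R]^3$. There are $T\in(0,\kappa/10)$ and smooth maps $\Phi,a:\mathbb R\times\Omega\to\mathbb R^3$ and $V:\mathbb R\times\Omega\to\mathbb R$ such that:

(a) $\partial_r\Phi$ is nonsingular and $\Phi_t+(\partial_r\Phi)a=S\Phi+Ve_3$.

(b) $|a-Sr|\le\kappa$. If $|t|\ge\kappa$ or $r_1\le-1$, then $(\Phi,a,V)=(r,Sr,0)$.

(c) If $|t|\ge2T$, then $|\Phi_1-r_1|\le\kappa$. If $|t|\le3T$, then $|\partial_r\Phi_1|\le C_0$ and $|\Phi_1|\le C_0(1+|r_1|)$.

(d) On a compact interval $J\subset(-\kappa,\kappa)$ of positive length there is a smooth $b(t)$, with $|b-e_2|\le\kappa$, such that $(\partial_r\Phi)b$ is a positive multiple of $e_3$ whenever $r_1\ge1$.

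(e) There is a compact set $J'\subset(-\kappa,\kappa)\setminus J$ such that $\Phi(t,\cdot)$ is injective for $t\notin J'$, and $(\Phi,V,V_t+(\partial_rV)a)(t,\cdot)$ is injective for $t\in J'$.

*Proof. Profiles.* Let $q(s)$ be smooth and equal to $c_0+c_1s$ for $s\le-1$. Let $H=H[q](\theta)$ solve $H''=q'(-\theta^2/2)$, with $H=c_0+c_1\theta^2/2$ for $\theta\le-2$. Differentiation shows that
$$H-\theta H'=q(-\theta^2/2).\tag{7}$$
It follows that, for $\theta\ge2$,
$$H=c_0+\mathcal E[q]\theta+c_1\theta^2/2,\qquad\mathcal E[q]=\int_{\mathbb R}\big(q'(-\theta^2/2)-c_1\big)d\theta .$$

Choose a smooth $q_1$ that vanishes for $s\le-1$, has $q_1'>0$ for $s>-1$, and is affine and larger than $1$ for $s\ge-1/2$. Let $q_2$ be a positive multiple of the bump function $\exp(-1/(1-z^2))$, transported affinely from $[-1,1]$ to $\mathcal I=[-1/2,-1/4]$. The second derivative of this bump is $3z^4-1$ times a positive function, so $q_2''$ and $q_2'''$ have no common zero inside $\mathcal I$. We have
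$$\mathcal E[q_1]>0,\qquad\mathcal E[q_2]=-2\int_{\mathcal I} q_2(s)(-2s)^{-3/2}ds<0 .$$
Scale $q_2$ so that $\mathcal E[q_1+q_2]=0$.

Let $\lambda_1(\xi)$ and $\lambda_2(\xi)$ be smooth steps that rise from $0$ to $1$ on $[0,1]$ and $[1,2]$, respectively. Put
$$\alpha(s,\xi)=1-\lambda_1(\xi)q_1(s)-\lambda_2(\xi)q_2(s).$$
All zeros of $\alpha(\cdot,\xi)$ are simple, because $\alpha<0$ on $\mathcal I$ whenever $\lambda_2\ne0$. Define $\beta(s,\xi)$ by
$$\beta_{ss}=\alpha_{ss}\frac{\alpha\beta+\alpha_s\beta_s}{\alpha^2+\alpha_s^2},\qquad\beta=s\quad\text{for }s\le-1 .$$
Since $\alpha$ solves the same linear equation, $\alpha\beta_s-\alpha_s\beta>0$. Both functions are independent of $\xi$ for $\xi\le0$ and for $\xi\ge2$. Let $\phi=H[\alpha(\cdot,\xi)]$ and $\psi=H[\beta(\cdot,\xi)]$.

*Construction.* With $\ell=T^{3/2}$, $\theta=t/T$ and $p\in\mathbb R^3$, define
$$h(t,p)=\int_0^{p_1}\phi(\theta,z/\ell)\,dz+p_2t+T^2p_3\psi(\theta,p_1/\ell).$$
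All estimates below are for bounded $p$ as $T\to0$, with $R$ and $\kappa$ fixed.

If $t\le-2T$ or $p_1\le0$, then $h=p_1+p_2t+p_3t^2/2$. If $t\ge2T$, the same formula holds with $p_2$ replaced by $p_2+E$, where
$$E(p_1,p_3)=\frac1T\int_0^{p_1}\mathcal E[\alpha(\cdot,z/\ell)]\,dz+Tp_3\,\mathcal E[\beta(\cdot,p_1/\ell)]=O(T^{1/2}).$$
The estimate holds because the integrand vanishes outside $[0,2\ell]$.

By (7), with $s=-\theta^2/2$,
$$h-th_t=\int_0^{p_1}\alpha\,dz+T^2p_3\beta,\qquad T^2h_{tt}=\int_0^{p_1}\alpha_s\,dz+T^2p_3\beta_s .\tag{8}$$
These expressions do not involve $p_2$. For $|t|\le2T$, their Jacobian with respect to $(p_1,T^2p_3)$ is
$$\begin{bmatrix}\alpha&\beta\\\alpha_s&\beta_s\end{bmatrix}+O(T^{1/2}),\tag{9}$$
which is uniformly invertible. Since $\partial h_t/\partial p_2=1$, the map $p\mapsto(h,h_t,h_{tt})$ is a local diffeomorphism. For $|t|\ge2T$ it is a diffeomorphism, by the formulas above.

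Let $\sigma(t)$ be a smooth step that rises from $0$ to $1$ on $[\kappa/2,\kappa]$. Pass from $p$ to $r$ by the diffeomorphism
$$r=e^{tS}\big(p+\sigma(t)E(p_1,p_3)e_2\big),$$
and set
$$\Phi=(h,h_t,h_{tt}),\qquad V=h_{ttt},\qquad a=Sr+\sigma'Ee^{tS}e_2 .$$
Since $a$ is the derivative of $r$ at fixed $p$, (a) holds. For $|t|\le\kappa$ we have $|p_1-r_1|\le1/2$, and (b) follows for small $T$. The first part of (c) follows from the estimate on $E$. For $|t|\le3T$ we have $p=e^{-tS}r$ and $\partial_ph=(\phi,0,0)+O(T^{1/2})$. This gives the second part, with $C_0$ depending only on $\max_{|\theta|\le3}|\phi|$.

*Proof of (d).* For $r_1\ge1$ and $|t|\le3T$ we have $p_1>2\ell$, so $\Phi$ is affine in $r$. Let $b(t)$ be the unit vector in the direction $(\partial_r\Phi)^{-1}e_3$ in this region.

Let $\theta_*>0$ solve $q_1(-\theta_*^2/2)=1$. At this point, for $\xi\ge2$,
$$\alpha=0,\qquad\alpha_s<0,\qquad\phi_\theta=\int_{\theta_*}^\infty q_1'(-\theta^2/2)\,d\theta>0 .$$
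By (7), the variation $(-T,\phi_\theta,0)$ of $p$ produces the variation $(0,0,-\alpha_s/T)$ of $\Phi$. Thus $b(T\theta_*)=e_2+O(T)$. Take for $J$ a small interval around $T\theta_*$. It can be chosen disjoint from $J'=\{t:-t^2/(2T^2)\in\mathcal I\}$.

*Proof of (e).* Only $|t|\le2T$ needs consideration. Suppose that $p$ and $\bar p$ have the same image under the map in (e). The difference of the first expressions in (8), as a function of $s$, is
$$(p_1-\bar p_1)k(s)+O(T^2),\qquad k=1-\mu_1q_1-\mu_2q_2,\quad\mu_1,\mu_2\in[0,1],$$
with the remainder bounded in $C^3$. At $s=-\theta^2/2$, this difference and its first derivative vanish. If $t\in J'$, then $h_{ttt}$ and $h_{tttt}$ agree too, and $\theta\ne0$, so the next two derivatives also vanish.

Outside the interior of $\mathcal I$, or if $\mu_2=0$, we have $(k,k')\ne0$. Otherwise $(k'',k''')\ne0$. By compactness, $p_1-\bar p_1=O(T^2)=o(\ell)$. The matrix (9) is therefore constant up to $o(1)$ on the segment from $p$ to $\bar p$. This forces $(p_1,p_3)=(\bar p_1,\bar p_3)$, and then $p_2=\bar p_2$. ∎

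### A. Proof of Proposition 1

Take a sequence of regular triples with $\varepsilon_0\to0$, and work in a small ball. After a change of coordinates and a feedback, $x=(y,w)\in\mathbb R^2\times\mathbb R$, $g=(0,1)$ and $f=(P(y,w),0)$. A feedback for each model, which does not alter $\tau$, gives $\hat f=(\hat P,0)$ and $\hat g=(\hat G,1)$, with $\hat P\to P$ and $\hat G\to0$ uniformly.

Suppose that the plant is not linearizable. Then the open set $\mathcal U=\{\det[P_w,P_{ww}]\ne0\}$ accumulates at the origin. By Assumption 1, $\{P=0\}$ is a curve, so $\mathcal U$ contains points with $P\neq0$ arbitrarily near the origin.

*Step 1: a periodic trajectory.* Let $A+BK$ be Hurwitz and apply
$$u=Kx+c_0+c_1\cos t+c_2\sin t .$$
For small $c$, the implicit function theorem gives a unique small $2\pi$-periodic solution $\xi_c$. The map $c\mapsto\xi_c(0)$ is a local diffeomorphism. Indeed, for the linear approximation in Brunovský coordinates, these solutions are exactly the curves $(h,h',h'')$ with $h\in\mathrm{span}\{1,\cos,\sin\}$.

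Time shifts rotate $(c_1,c_2)$, and the points with $P=0$ correspond to $c_1=c_2=0$. Hence there is a small periodic trajectory $\xi$ that meets $\mathcal U$ and avoids $\{P=0\}$. The linearization along every subarc is controllable, because $g$, $[f,g]$ and $[f+ug,[f,g]]$ are independent for small $x,u$.

*Step 2: a ball on which $\tau_2\neq0$.* Let $m$ be the winding number of $P\circ\xi$ around $0$. By (2),
$$(\tau_2,\tau_3)^\top=\frac{\partial(\tau_1,\tau_2)}{\partial y}\hat P .$$
The matrix is nonsingular throughout the ball, since $\ker d(\tau_1,\tau_2)$ is spanned by $\hat g$. Along a closed model trajectory close to $\xi$, the pair $(\tau_2,\tau_3)$ therefore has winding number $\pm m$, for small $\varepsilon_0$. Since $\dot\tau_2=\tau_3$, it always crosses the axis $\tau_2=0$ clockwise. Thus $\tau_2$ has exactly $2|m|$ zeros per period.

Choose $2|m|+1$ distinct times in one period at which $\xi(t)\in\mathcal U$. Suppose that the distance from each of these points to $\{\tau_2=0\}$ tends to zero along the sequence. On each intervening subarc, some three-parameter variation of the input makes the endpoint map of the plant a local diffeomorphism. The endpoint maps of the models converge uniformly to it. Brouwer's theorem then lets us join the nearby zeros of $\tau_2$ into closed model trajectories converging to $\xi$. These have too many zeros.

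After passing to a subsequence, $\tau_2$ therefore has no zeros on a fixed neighborhood of some $(y^*,w^*)\in\mathcal U$ at which $P\ne0$.

*Step 3: two triangles.* Near $w^*$, the arc $P(y^*,\cdot)$ is strictly convex and avoids $0$. Choose $w_1,w_2,w_3$ near $w^*$ so that the vectors $P_i=P(y^*,w_i)$ are pairwise independent and not on one affine line. There are nonzero $t_i$ with
$$\sum_i t_iP_i=0,\qquad\sum_i t_i=1 .$$

Transport $\hat P(\cdot,w_i)$ to the level $w^*$ by the flow of $\hat g$. This gives vector fields $X_i$ on a fixed disc around $y^*$, whose flows converge uniformly to those of $P(\cdot,w_i)$. In the local coordinates $(\tau_1,\tau_2)$ we have $X_i=(\tau_2,v_i)$, where $v_i$ is the value of $\tau_3$ at level $w_i$ on the corresponding orbit of $\hat g$.

Since $\gamma\ne0$, the $v_i$ are distinct, so the $X_i$ are pairwise independent everywhere. The form $\omega=d\tau_1/\tau_2$ satisfies $\omega(X_i)=1$, and $d\omega=\tau_2^{-2}d\tau_1\wedge d\tau_2$ vanishes nowhere.

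The triangles with successive sides $t_1P_1,t_2P_2,t_3P_3$ and $t_1P_1,t_3P_3,t_2P_2$ have opposite orientations. Scale them by a small factor $\rho$, base them at $y^*$, and then take $\varepsilon_0$ small. By Brouwer's theorem, adjusting two of the three signed times produces closed curves made of orbits of the $X_i$. Relative to $\rho$, these curves are as close as we wish to the triangles, and their times are as close as we wish to $\rho t_i$. The integral of $\omega$ over each curve is the sum of its times, and is thus positive.

By the Poincaré–Bendixson theorem, a nonvanishing field on a disc has no closed orbit, and each orbit meets a transversal arc at most once. Both curves are therefore Jordan curves. Their winding numbers around the barycenters of the triangles show that they have opposite orientations. By Stokes' theorem, the two integrals have opposite signs, a contradiction. ∎

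### B. Proof of Proposition 2

The linear approximation of (6) is $(A_c,B_c)$. Moreover,
$$\Delta_{n-3}=\mathrm{span}\{e_4+3x_2x_5^2e_3,\ e_5,\dots,e_n\}.$$
The bracket of the first two fields is $-6x_2x_5e_3$, so (6) is not feedback linearizable at the origin.

*Step 1: coordinates.* Write $y=(x_1,\dots,x_4)$ and $w=x_5$, and work on $\mathcal Q=[-2/5,2/5]^n$. Fix a small $\varsigma>0$. Let $\chi_0(x_2)\in[0,1]$ be smooth, zero for $|x_2|\le8\varsigma$, and one for $|x_2|\ge9\varsigma$. Up to a uniform error $O(\varsigma)$, the first four equations of (6) are
$$\dot y=P(y,w)=(x_2,\ x_3,\ x_4+\chi_0x_2w^3,\ w).$$
It suffices to approximate this modified plant for fixed $\varsigma$.

On each of the half-spaces $x_2>0$ and $x_2<0$, use the coordinates
$$t=x_1,\qquad r_1=\log\frac{|x_2|}{\varsigma},\qquad r_2=\frac{x_3}{x_2^2},\qquad r_3=\frac{x_4}{x_2^3}-2r_2^2 .$$
A direct computation gives $P=x_2\Gamma$, where $\Gamma=(1,\ Sr+k_2e_2+k_3e_3)$ and
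$$k_2=\frac{\chi_0w^3}{x_2^2},\qquad k_3=\frac{w-4\chi_0x_3w^3}{x_2^4}-7r_2r_3-6r_2^3 .$$
Both functions are nondecreasing in $w$ on $\mathcal Q$, and $k_2=0$ for $r_1\le2$. The same computation shows that a field $x_2(1,Sr+ke_3)$ reads, in the original coordinates,
$$\big(x_2,\ x_3,\ x_4,\ x_2^4(k+7r_2r_3+6r_2^3)\big).\tag{10}$$

Let $R_0\ge1$ be an upper bound for $r_1$ on $\mathcal Q$, and put $R_1=C_0(1+R_0)+2$. Let $\chi(r_1)\in[0,1]$ be smooth, zero for $r_1\le-R_1-1$, and one for $r_1\ge-R_1$. The part $\mathcal K$ of $\mathcal Q$ where $r_1\ge-R_1-2$ is compact in the new coordinates. Choose $R$ so that $|r_i|\le R-1$ on $\mathcal K$.

*Step 2: a linearizable system.* For a large integer $m$, apply Lemma 3 with $\kappa=m^{-2}$. Repeat $\Phi,a,V,b$ with period $1/m$ in $t$, and extend $(\Phi,a,V)$ by $(r,Sr,0)$ to all $r_1\le-1$. The map $(t,r)\mapsto(t,\Phi)$ on each half-space defines a local diffeomorphism $\Pi(y)$, equal to the identity near $x_2=0$.

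Choose smooth $1/m$-periodic functions $u_2,u_3\ge0$ of mean one. Let $u_2$ be supported inside the translates of $J$, and $u_3$ outside the translates of $[-\kappa,\kappa]$. Set
$$U_m=k_2u_2b+\chi k_3u_3e_3,\qquad U=k_2e_2+\chi k_3e_3,$$
$$P_m=x_2e^{\Phi_1-r_1}\big(1,\ a+(1-\chi)k_3e_3+U_m\big).$$
Near $x_2=0$ the field $P_m$ equals $P$, so it extends smoothly. Its scalar factor is $\Pi_2$. By (a), (b), (d) and (10),
$$\frac{\partial\Pi}{\partial y}P_m=(\Pi_2,\Pi_3,\Pi_4,\nu(y,w)),\qquad\nu_w\ge0 .$$

For $\eta>0$, consider
$$\dot y=P_m+\eta w\Big(\frac{\partial\Pi}{\partial y}\Big)^{-1}e_4,\qquad\dot x_i=x_{i+1}\quad(5\le i<n),\qquad\dot x_n=u .\tag{11}$$
Let $\tau$ consist of $\Pi_1$ and its first $n-1$ time derivatives along (11). Its first four components are $\Pi$. For $i\ge5$, the component $\tau_i$ depends only on $x_1,\dots,x_i$, and $\partial\tau_i/\partial x_i=\nu_w+\eta>0$. Hence (11) is the model of a regular triple on $\mathcal Q$.

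*Step 3: injectivity for $n\ge6$.* By this triangular structure, distinct points with the same image under $\tau$ must have $y\ne\bar y$ and $\Pi(y)=\Pi(\bar y)$. Such pairs $(y,\bar y)$ form a compact set, since $\Pi$ is locally injective.

The two points of such a pair lie in the same half-space and have the same $t$. At least one has $r_1>-1$, so their common value of $\Phi_1$ exceeds $-R_1$ by (c). By (b), both have $r_1>-R_1$. By (e), $t$ lies in a translate of $J'$.

Near both points, $\chi=1$ and $u_2=u_3=0$. For $\eta=0$, the functions $\tau_1,\dots,\tau_6$ therefore determine $(\Phi,V,V_t+(\partial_rV)a)$ through (10). They separate the pair by (e). By compactness, they separate all such pairs for small $\eta>0$ as well.

*Step 4: averaging.* It remains to find coordinates in which (11) is uniformly close to the plant. Below, $o(1)$ refers to $m\to\infty$, uniformly near $\mathcal K$.

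Cut off $U_m$ and $U$ outside a fixed neighborhood of $\mathcal K$. Let $\Psi_m^t$ and $\Psi^t$ be the flows from time $0$ of $dr/dt=U_m$ and $dr/dt=U$, with $w$ as a parameter. The coefficients $u_2b$ and $u_3e_3$ are bounded in $L^1(-1,1)$, and their primitives converge uniformly to $te_2$ and $te_3$. The solutions of the first equation thus have uniformly bounded variation. Integration by parts shows that they satisfy the integral form of the second up to $o(1)$, and Gronwall's inequality gives $\Psi_m^t\to\Psi^t$.

The same argument applies to the variational equations in $(r,w)$. Hence
$$\Theta=\Psi^t\circ(\Psi_m^t)^{-1}$$
converges to the identity in $C^1$ with respect to $(r,w)$, uniformly in $t$.

The change of coordinates $r\mapsto\Theta$ turns $(1,U_m)$ exactly into $(1,U)$. By (b), it turns $P_m$ into
$$\mu\,x_2(\Gamma+o(1)),\qquad\mu=\exp(\Phi_1\circ\Theta^{-1}-r_1).$$
By (c), $\mu$ and $1/\mu$ are bounded independently of $m$. Also, $\mu=1+o(1)$ when $t$ is at distance at least $2T$ from $\frac1m\mathbb Z$, and $\partial_{(r,w)}\mu$ is bounded when this distance is at most $3T$.

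*Step 5: correcting the speed.* Let $\chi_T(t)\in[0,1]$ be smooth, equal to one within distance $2T$ of $\frac1m\mathbb Z$, and zero beyond distance $3T$. Put
$$\varrho(t,r,w)=\int_0^t\chi_T(t')\big(\mu(t',r,w)^{-1}-1\big)dt' .$$
Both $\varrho$ and $\partial_{(r,w)}\varrho$ are $O(mT)=o(1)$. Moreover, $1+\varrho_t$ lies between two positive constants.

The map $(t,r)\mapsto(t,r)+\varrho\Gamma$ has Jacobian
$$I+\varrho_t\,\Gamma\,[1\ 0\ 0\ 0]+o(1),$$
which is uniformly invertible because the first component of $\Gamma$ is $1$. The map is also injective. Indeed, two points with the same image are $o(1)$ apart, and the mean Jacobian on the segment between them has the same invertible form. After this second change of coordinates, the field becomes
$$\mu(1+\varrho_t)x_2\Gamma+o(1)=\big(\chi_T+(1-\chi_T)\mu\big)P+o(1)=P+o(1).$$

*Step 6: conclusion.* Both changes of coordinates are the identity for $r_1\le-R_1-1$. Their composition $y\mapsto\Xi(y,w)$ therefore extends across $x_2=0$ and defines an embedding of $\mathcal Q$ that leaves $x_5,\dots,x_n$ unchanged. It satisfies $\Xi-y=o(1)$ and $\Xi_w=o(1)$. By Brouwer's theorem, its image contains a neighborhood of $\mathcal D$ for large $m$.

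In the new coordinates, the first equation of (11) is
$$\dot y=P+o(1)+\Xi_w\dot w+O_m(\eta),$$
where $\dot w$ is $u$ if $n=5$ and $x_6$ otherwise. Choosing $\varsigma$ small, then $m$ large, and then $\eta$ small gives smooth regular triples on $\mathcal D$ with arbitrarily small $\varepsilon_0$. They have injective $\tau$ if $n\ge6$.

Finally, approximate $\tau$ in $C^1$, and $\delta,\gamma$ in $C^0$, by polynomials. A sufficiently close approximation preserves regularity and injectivity on the cube. By (2), it changes the model by an arbitrarily small uniform error. ∎
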